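# The multicommodity flow blocker problem: a sharp approximability threshold in directed networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Blocker problem; Interdiction problem; Multicommodity flow; Hardness of approximation

**Abstract.** The $k$-commodity flow blocker problem asks for a minimum-cost set of arcs whose removal brings the maximum total flow of $k$ commodities down to a given target. With one commodity, a constant-factor approximation exists as soon as the target may be exceeded by any fixed factor $\beta>1$. We determine the tolerance needed for any fixed number $k\ge2$ of commodities in directed networks. If $\beta>k$, rounding a compact formulation gives a constant factor. For every fixed $\beta<k$, we prove that no constant factor is achievable unless $\mathcal P=\mathcal{NP}$, and that no factor $2^{\log^{1-\gamma}n}$, with $\gamma>0$ fixed, is achievable unless $\mathcal{NP}$ has quasi-polynomial-time algorithms. In undirected networks, the same hardness holds for every fixed $\beta$, with a number of commodities depending only on $\beta$. The hardness results hold for unit blocker costs and extend to the interdiction variant.

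## 1. Introduction

Consider a network $N=(V,A)$ with $n$ vertices, possibly with parallel arcs, in which each arc $a$ has a positive integer capacity $c_a$ and blocker cost $r_a$. We are given $k$ *commodities* $(s_i,t_i)$. A *route* is a path from $s_i$ to $t_i$ for some $i$, and $f(N)$ is the maximum total flow that can be sent along routes within the capacities. In an undirected network, the two directions of an edge share its capacity. By linear programming (LP) duality,

$$f(N)=\min\Big\{\sum_{a}c_a\mu_a:\ \mu\ge0,\ \text{every route has }\mu\text{-length at least }1\Big\}.\tag{1}$$

Given a positive integer target $\Phi$, the *$k$-commodity flow blocker problem* ($k$-FB) asks for a minimum-cost set $K\subseteq A$ with $f(N-K)\le\Phi$. The *interdiction* variant ($k$-FI) minimizes $f(N-K)$ subject to a budget $r(K)\le\Psi$.

Bentoumi et al. (2025) developed integer programming formulations for one commodity and proposed the multicommodity case for further study. We ask how accurately this case can be solved in polynomial time.

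An *$(\alpha,\beta)$-approximation* for the $k$-FB is a polynomial-time algorithm that returns a set $K$ of cost at most $\alpha$ times the optimum, with $f(N-K)\le\beta\Phi$. For the $k$-FI, it returns a set of cost at most $\alpha\Psi$ that leaves at most $\beta$ times the optimal flow. We call $\beta$ the *tolerance*.

### 1.1. An illustrative example

The following grid is due to Saks et al. (2004). Take $L\times L$ cells, each able to carry one unit of flow in total between its corners. One commodity travels from left to right and another from bottom to top. Each can send $L$ units alone. Together they can still send only $L$ units, as the length $1/L$ on every cell certifies in (1).

Now give every cell a bypass of infinite capacity, and let only the bypasses be blockable. Blocking all $L^2$ of them leaves a flow of value $L$. Blocking one row and one column is far cheaper, but only bounds the flow by about $2L$.

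The two solutions differ in their geometry. The distances from the two sources define a map from the grid to $\mathbb R^2$. Its gradient is a multiple of the identity in the expensive solution, and has rank at most one on almost every cell in the cheap solution. Our reduction turns this distinction into computational hardness.

### 1.2. Applications

With unit blocker costs, the $k$-FB measures how many link failures a telecommunication network can survive. Our result shows that, in a directed network with $k\ge2$ commodities, it is hard to distinguish between two very different situations. In the first, some $\Psi$ failures reduce the throughput to $\Phi$. In the second, the throughput remains almost $k\Phi$ after any $\alpha\Psi$ failures, where $\alpha$ is an arbitrarily large constant.

### 1.3. Related problems and literature review

Exact methods for multicommodity interdiction go back to Wood (1993) and Lim and Smith (2007). The blocker variant is studied by Bentoumi (2024); see also the open questions of Martin (2024).

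For one commodity, Chestnut and Zenklusen (2017) relate approximation without tolerance to Densest $k$-Subgraph. Chuzhoy et al. (2012) obtain conditional hardness for a related cut problem with a tolerance close to 1. On the positive side, the method of Burch et al. (2003) gives a constant cost factor for every fixed $\beta>1$.

When the target is negligible compared with the capacities, the $k$-FB becomes the minimum multicut problem. With an unbounded number of commodities, directed multicut is hard to approximate within $2^{\Omega(\log^{1-\gamma}n)}$ unless $\mathcal{NP}\subseteq\mathcal{ZPP}$ (Chuzhoy & Khanna, 2009). Undirected multicut is Unique-Games-hard within every constant (Chawla et al., 2006). For fixed $k$, however, multicut has a $k$-approximation, and Chekuri and Madan (2017) and Lee (2017) give matching Unique-Games hardness in the directed case. Hardness of multicut therefore cannot exclude large constant factors for the $k$-FB when $k$ is fixed.

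Our proof draws on three earlier ideas. The blocks of the reduction are a lattice version of the long code (Bellare et al., 1998). Amplifying a gap by recursive composition is a familiar strategy; see, e.g., Halperin and Krauthgamer (2003). The analysis is a discrete counterpart of the theorem of Alberti (1993) that a concentrated gradient has rank one. Chen and Tan (2024) found a related obstruction to discretizing dual solutions of undirected multiflow problems.

### 1.4. Contributions and outline of the paper

**Theorem 1.** *There are absolute constants $c_0>0$ and $k_0$ with the following property. Fix $k$ and $\beta\ge1$, and suppose that either*

*(a) the networks are directed, $k\ge2$ and $\beta<k$; or*

*(b) the networks are undirected, $k\ge k_0$ and $\beta\le c_0\sqrt{\log k/\log\log k}$.*

*Then neither the $k$-FB nor the $k$-FI has an $(\alpha,\beta)$-approximation*

- *for any constant $\alpha$, unless $\mathcal P=\mathcal{NP}$;*
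- *for $\alpha=2^{\log^{1-\gamma}n}$ with any fixed $\gamma\in(0,1)$, unless $\mathcal{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

*This holds even if all blocker costs equal one.*

In Section 2, we observe that the $k$-FB has a constant-factor approximation whenever $\beta>k$. Thus $k$ is the exact threshold in directed networks. Section 3 presents the reduction. Section 4 proves two rigidity estimates, and Section 5 uses them to show that a cheap blocker reveals a good labeling. Section 6 completes the proof of Theorem 1, and Section 7 lists the cases that remain open.

## 2. A compact model and its rounding

By (1), the compact single-commodity model extends to the $k$-FB as follows:

$$\begin{aligned}\min\ &\sum_a r_ax_a\\ &\sum_a c_a\mu_a\le\Phi,\\ &\mu_{uv}+x_{uv}\ge\pi_i(v)-\pi_i(u),&&(u,v)\in A,\ i=1,\dots,k,\\ &\pi_i(t_i)-\pi_i(s_i)\ge1,&&i=1,\dots,k,\\ &x\in\{0,1\}^A,\ \mu\ge0.\end{aligned}\tag{2}$$

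For an undirected edge, the constraint is imposed in both directions.

Suppose that a multicut of capacity at most $\rho f(N)$ can be found in polynomial time for any capacities. The union of $k$ minimum cuts gives $\rho=k$. In undirected networks, one can take $\rho=O(\log k)$ (Garg et al., 1996). The next proposition is the standard truncation argument; compare Burch et al. (2003).

**Proposition 1.** *For every $\beta>\rho$, the $k$-FB has a $\big(\rho\beta/(\beta-\rho),\,\beta\big)$-approximation.*

**Proof.** Let $(x,\mu,\pi)$ solve the LP relaxation of (2), with value $Z$. If $Z=0$, block nothing. Otherwise, put $\theta=(\beta/\rho-1)\Phi/Z$ and $c'_a=\min\{c_a,\theta r_a\}$. The lengths $x+\mu$ are feasible in (1), and their $c'$-value is at most $\Phi+\theta Z=\beta\Phi/\rho$. Hence we can find a multicut of $c'$-capacity at most $\beta\Phi$.

Block the arcs of this multicut with $\theta r_a<c_a$. They cost at most $\beta\Phi/\theta=\rho\beta Z/(\beta-\rho)$. Its other arcs meet every remaining route and have total capacity at most $\beta\Phi$. □

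## 3. The reduction

We use the following consequence of Arora et al. (1998) and Raz (1998). A *Label Cover* instance is a bipartite graph with sides $\mathcal C$ and $\mathcal V$, in which all vertices of $\mathcal C$ have the same degree, together with a map $\sigma_{Cv}:[q]\to[q]$ for each edge $Cv$. A labeling $\tau$ satisfies this edge if $\sigma_{Cv}(\tau(C))=\tau(v)$. For every $\varepsilon>0$, there is a constant $q$ for which it is $\mathcal{NP}$-hard to distinguish between

- *yes-instances*, where some labeling satisfies all edges, and
- *no-instances*, where every labeling satisfies at most a fraction $\varepsilon/64$ of the edges.

### 3.1. Notation

Fix a dimension $d\ge2$, a small rational $\varepsilon>0$, and the corresponding $q$. Put $\Gamma=1$ in the directed case and $\Gamma=\sqrt{2d}$ in the undirected case. The reduction will handle every tolerance below $d/\Gamma$.

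Let $h$ be a large power of two, and set

$$T=h^4,\qquad\Lambda=\log_2T,\qquad B=T\Lambda^2,\qquad L=T^2.$$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $d,\varepsilon,q$, and $o(1)$ refers to $h\to\infty$. For a vector or matrix, $|\cdot|$ is the largest absolute entry. We write $\nabla_iF(x)=F(x+e_i)-F(x)$, and $\nabla F$ is the matrix with these columns.

Let $\mathrm{Box}(a)=[-a,a]^d\cap\mathbb Z^d$. When vertices are indexed by a box, an index outside the box is *clamped*: each coordinate is replaced by the nearest allowed value. Functions on these vertices thereby extend to the whole lattice.

From now on, $x,y_1,\dots,y_q$ are independent random vectors in $\mathbb Z^d$. Their coordinates are independent and take the value $m$ with probability proportional to $(1+1/T)^{-|m|}$. Let $x'$ be independent of them and uniform in $\{0,\dots,T-1\}^d$. Put

$$z=Tx+x',\qquad y=(y_1,\dots,y_q),\qquad \bar z=(z,\dots,z),\qquad u=\bar z+y.$$

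A value of $z$ is *regular* if $|x|\le B/2$. We write $y_{-j}$ for $y$ without its component $y_j$. The following facts are immediate from the definitions.

- **(F1)** A unit shift of $x$ or $y$ changes each point probability by a factor $1+O(1/T)$. A shift of $z$ by a vector of norm $O(T^2)$ changes it by a bounded factor.
- **(F2)** $\Pr[|x|>B/2]\le2^{-\Omega(\Lambda^2)}$, and each point of $\mathrm{Box}(B)$ has probability at least $2^{-O(\Lambda^2)}$.
- **(F3)** $\mathbb Ex=0$, $\mathbb E|x|\lesssim T$, and $\mathbb E|\nu\cdot x|\gtrsim T|\nu|$ for all $\nu\in\mathbb R^d$.

A *link* is a set of vertices with a capacity; one-element links are discarded. In the undirected construction, links have two elements and are ordinary edges. In the directed construction, a link is a new arc of the given capacity, with infinite-capacity arcs from each member to its tail and from its head to each member.

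To *tie* a random set of vertices with *strength* $\kappa$ means to create a link for each possible value of the set, with capacity $\kappa$ times the probability of that value.

### 3.2. The gadgets

A gadget $G$ has a depth $\ell\in\{0,\dots,h\}$, a weight $w_G>0$, and an *interface* of vertices indexed by $\mathrm{Box}(B)$.

**Leaves.** A gadget of depth $h$ is a *leaf*. It has the following ties, with all strengths multiplied by $w_GT^h$.

- With strength 1, tie the cell $x+\{0,1\}^d$ in the directed case. In the undirected case, tie instead its diagonal $\{x+\theta,\ x+\mathbf 1-\theta\}$, where $\theta$ is uniform in $\{0,1\}^d$.
- With strength $T^{-1/2}$, tie $\{x,x+e_i\}$ for each $i$.

**Internal gadgets.** A gadget of depth $\ell<h$ has one *block* for each $C\in\mathcal C$, with vertices indexed by $\mathrm{Box}(TB)^q$. For regular $z$, $i\in[d]$ and $J\subseteq[q]$, the *test point* $z^{i,J}$ has $j$-th component $z+Te_i$ if $j\in J$, and $z$ otherwise. We make two kinds of identifications.

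- Each diagonal point $\bar z$ is the same vertex in all blocks. For $x\in\mathrm{Box}(B)$, the point $\overline{Tx}$ is the interface vertex $x$.
- For each regular $z$, each $i$, each $v\in\mathcal V$ and each $b\in[q]$, the test points $z^{i,\sigma_{Cv}^{-1}(b)}$ of the blocks $C$ adjacent to $v$ are the same vertex.

Each block has four families of ties, called *guards*, with all strengths multiplied by $w_GT^{\ell+1}/|\mathcal C|$. Here $\xi$ is uniform in $\{0,\dots,\lfloor T/\Lambda^2\rfloor\}^{dq}$.

| Pair | Strength |
|---|---|
| the origin and a uniformly random point of the block | $T^{-4}$ |
| $\{u,u+e\}$, for each coordinate vector $e$ of $\mathbb Z^{dq}$ | $T^{-1/2}$ |
| $\{u,\overline{Tx}\}$ | $T^{-3/2}$ |
| $\{z^{i,J},z^{i,J}+\xi\}$, for each $i,J$, when $z$ is regular | $\Lambda/(hT)$ |

Finally, each block has a *child* gadget for every $j\in[q]$, regular $z$ and $y_{-j}\in\mathrm{Box}(B)^{q-1}$. This child has depth $\ell+1$, weight $w_G\Pr[z,y_{-j}]/|\mathcal C|$, and interface $y_j\mapsto\bar z+y$.

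### 3.3. The blocker instance

Take a lattice of vertices indexed by $\{-B,\dots,L+B\}^d$. For each $o\in\{0,\dots,L-1\}^d$, create a *root* gadget of depth 0 and weight 1, with interface $x\mapsto o+x$.

Each link of a leaf $G$ receives a *bypass*: a parallel copy of its edge or finite-capacity arc, with infinite capacity and blocker cost $w_G$. All other blocker costs are infinite. The target is

$$\Phi=(1+3\varepsilon)L^{d-1}.$$

In the directed case, there are $d$ commodities. The source $s_i$ has infinite-capacity arcs to all lattice points whose $i$-th coordinate is at most $B$. All lattice points whose $i$-th coordinate is at least $L-B$ have such arcs to $t_i$.

In the undirected case, proceed as follows for each $i$. Partition the indices $o$ with $o_i=0$ into at most $\lceil d/\varepsilon\rceil^{d-1}$ classes of diameter at most $\varepsilon L/d$. Give each class $Q$ two new vertices $s_{iQ}$ and $t_{iQ}$. Choose such an index $o$ uniformly, let $Q$ be its class, and let $\hat x$ be $x$ clamped to $\mathrm{Box}(B)$. Tie

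$$\{o+\hat x,\ s_{iQ}\}\quad\text{and}\quad\{o+\hat x+Le_i,\ t_{iQ}\}\tag{3}$$

with strength $L^{d-1}$. The commodities are all pairs $(s_{iQ},t_{iQ'})$, so there are at most $d\lceil d/\varepsilon\rceil^{2(d-1)}$ of them.

Infinite and fractional data are removed in Section 6.

### 3.4. Potentials and yes-instances

A *potential* $\pi$ assigns a vector of $\mathbb R^d$ to each vertex of the construction, other than the auxiliary tails and heads. The *length* of a link is the diameter of its image in the norm $|\cdot|$. Its *volume* is its capacity times its length.

The *mass* $M_G$ is the volume of the links of $G$ and its descendants, divided by $w_G$. The mass $M_C$ of a block is the volume of its guards and descendants, divided by $w_G/|\mathcal C|$. Let $g_C$ be the part of $M_C$ due to its own guards. Let $M^j$ be the mass of the child indexed by $(j,z,y_{-j})$, or zero if that child does not exist. Then, with $C$ uniform in $\mathcal C$,

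$$M_G=\mathbb E_CM_C,\qquad M_C=g_C+\sum_j\mathbb EM^j.\tag{4}$$

Write $F_G=T^\ell\pi$ on the interface of $G$, and $\varphi_C=T^{\ell+1}\pi$ on a block. The four families of guards give

$$\begin{gathered}\sup|\varphi_C-\varphi_C(0)|\le T^{O(1)}M_C,\qquad \mathbb E|\nabla\varphi_C(u)|\lesssim T^{1/2}M_C,\\ \mathbb E|\varphi_C(u)-TF_G(x)|\le T^{3/2}M_C,\end{gathered}\tag{5}$$

$$\sum_{i,J}\mathbb E\Big[\mathbf 1_{z\text{ regular}}\,\big|\varphi_C(z^{i,J})-\varphi_C(z^{i,J}+\xi)\big|\Big]\le\frac{hT}{\Lambda}\,g_C.\tag{6}$$

**Proposition 2.** *For a yes-instance and large $h$, some set $K$ of cost $h^{O(1)}$ satisfies $f(N-K)\le\Phi$.*

**Proof.** Let $\tau$ satisfy all edges, and put $\lambda=1/(L-2B)$. Give each lattice point $\lambda$ times its index as potential. Call a gadget *active* if $F_G(x)=\lambda x+F_G(0)$ on its interface. All roots are active.

In an active internal gadget, set

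$$\varphi_C(u_1,\dots,u_q)=\lambda u_{\tau(C)}+TF_G(0).$$

This respects the identifications, because $\tau(C)\in\sigma_{Cv}^{-1}(b)$ exactly when $\tau(v)=b$. The children with $j=\tau(C)$ are active. Every other child has a constant potential on its interface, and we extend this constant throughout it.

The four families of guards contribute

$$g_C\lesssim\lambda\big(B/T^3+T^{-1/2}+T^{-1/2}+1/(h\Lambda)\big)\lesssim\lambda/(h\Lambda).$$

An active leaf has mass at most $\lambda(1+dT^{-1/2})$. By (4), each root has mass at most $(1+o(1))\lambda$. The roots therefore have total volume at most $(1+o(1))L^{d-1}$.

In the undirected case, choose $o_Q\in Q$ and give $s_{iQ}$ and $t_{iQ}$ the potentials $\lambda(o_Q+Be_i)$ and $\lambda(o_Q+(L-B)e_i)$. The links (3) add volume at most $(2\varepsilon+o(1))L^{d-1}$.

Block all bypasses of active leaves. The other bypasses are parallel to links of length zero. Every route with index $i$ increases $\pi_i$ by at least 1 along its links, so (1) gives $f(N-K)\le\Phi$. The active leaves below a root have total weight at most 1, each leaf has $T^{O(1)}$ links, and there are $L^d$ roots. The cost is thus $h^{O(1)}$. □

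## 4. Two rigidity estimates

Call a $d\times d$ matrix $P$ *nondegenerate* if $|P|\lesssim1$ and its second largest singular value is $\gtrsim1$. For such a matrix, every hyperplane through the origin contains a unit vector $\rho$ with $|\rho^{\mathsf T}P|\gtrsim1$. Indeed, the hyperplane meets the span of the first two left singular vectors nontrivially.

For a function $F$ of independent variables, let $\mathbb E_j$ denote averaging over the $j$-th variable. Averaging over one variable at a time gives

$$\mathbb E|F-\mathbb EF|\le\sum_j\mathbb E|F-\mathbb E_jF|.\tag{7}$$

For one coordinate of $z$, the probability of the tail beyond a point, away from the origin, is $O(T^2)$ times the probability of that point. Telescoping from the origin and applying (7) therefore gives

$$\mathbb E|F(z)-\mathbb EF(z)|\lesssim T^2\,\mathbb E|\nabla F(z)|.\tag{8}$$

The first lemma shows that a gradient nearly proportional to a fixed nondegenerate matrix cannot concentrate.

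**Lemma 1.** *Let $P$ be nondegenerate, and let $H:\mathbb Z^d\to\mathbb R^d$ and $m:\mathbb Z^d\to\mathbb R$ be bounded. Then*

$$\mathbb E|m(z)-\mathbb Em(z)|\lesssim\Lambda\,\mathbb E|\nabla H(z)-m(z)P|.$$

**Proof.** Put $R=\nabla H-mP$. Given $i$, choose a unit vector $\rho\perp Pe_i$ and an index $i'$ with $|\rho^{\mathsf T}Pe_{i'}|\gtrsim1$. Since differences commute,

$$(\rho^{\mathsf T}Pe_{i'})\,\nabla_im=\nabla_{i'}(\rho^{\mathsf T}Re_i)-\nabla_i(\rho^{\mathsf T}Re_{i'}).$$

For $a=1,2,4,\dots,T^2$, let $S_a$ be the operator that averages over shifts in $\{0,\dots,a-1\}^d$. Each $\nabla_iS_a$ is a combination of shifts of norm at most $a$, with total absolute coefficient $2/a$. The displayed identity and (F1) give

$$\mathbb E|\nabla S_am|\lesssim\mathbb E|R|/a.$$

The function $S_{2a}m$ is the average of the shifts of $S_am$ by $\{0,a\}^d$. Hence

$$\mathbb E|S_{2a}m-S_am|\lesssim a\,\mathbb E|\nabla S_am|\lesssim\mathbb E|R|.$$

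By (8), $S_{T^2}m$ is within $O(\mathbb E|R|)$ of a constant in mean. Since $S_1m=m$, summing over the $2\Lambda$ scales proves the lemma. □

The second lemma passes from functions that are nearly affine in each $y_j$ separately to functions that are nearly affine in $y$.

**Lemma 2.** *Let $P$ be nondegenerate. Let $F(y)\in\mathbb R^d$ and $M^j(y_{-j})\in\mathbb R$ be bounded functions, and put*

$$p_j=\mathbb EM^j,\qquad\eta=\frac1T\sum_j\mathbb E\big|F-\mathbb E_jF-M^jPy_j\big|.$$

*Then $\sum_j\mathbb E|M^j-p_j|\lesssim\eta$ and $\mathbb E\big|F-\mathbb EF-\sum_jp_jPy_j\big|\lesssim T\eta$.*

**Proof.** For $j\ne j'$, put $a=(1-\mathbb E_{j'})M^j$ and $a'=(1-\mathbb E_j)M^{j'}$. Computing $(1-\mathbb E_j)(1-\mathbb E_{j'})F$ in both orders gives

$$\mathbb E|aPy_j-a'Py_{j'}|\lesssim T\eta.$$

Condition on $y_{-j}$, which fixes $a$ and $y_{j'}$. Choose a unit vector $\rho\perp Py_{j'}$ with $|\rho^{\mathsf T}P|\gtrsim1$. Taking the scalar product with $\rho$ removes the second term, and (F3) gives $\mathbb E|a|\lesssim\eta$. The first assertion now follows from (7). The second follows by applying (7) to $F-\sum_jp_jPy_j$. □

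## 5. Analysis of no-instances

Throughout this section, the Label Cover instance is a no-instance and $\pi$ is an arbitrary potential.

### 5.1. Average gradients and a martingale

Put $D_G=\mathbb E\nabla F_G(x)$. In a block, let $D^j$ be this matrix for the child indexed by $(j,z,y_{-j})$, or zero if that child does not exist. Define $H_C(z)=\mathbb E_y\varphi_C(\bar z+y)$.

The next lemma states that the children of every block account for the whole gradient of the interface.

**Lemma 3.** *For every block $C$ of a gadget $G$,*

$$\mathbb E_z\Big|\nabla H_C(z)-\sum_j\mathbb E_yD^j\Big|\lesssim T^{-1/2}M_C,\qquad\big|\mathbb E\nabla H_C(z)-D_G\big|\lesssim T^{-1/2}M_C.$$

**Proof.** To increase $z$ by $e_i$, move the $q$ components of $\bar z+y$ one at a time. Writing $\nabla^j$ for the gradient in component $j$, we obtain from (F1)

$$\nabla H_C(z)=\sum_j\mathbb E_y\nabla^j\varphi_C(u)+O\big(\mathbb E_y|\nabla\varphi_C(u)|/T\big).$$

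By (5), the error has mean $O(T^{-1/2}M_C)$. When $x$ and all components of $y$ lie in $\mathrm{Box}(B/2)$, the child exists and $\nabla^j\varphi_C(u)$ is its interface gradient at $y_j$. By (F2) and (5), the other outcomes contribute at most $2^{-\Omega(\Lambda^2)}M_C$. This proves the first estimate.

For the second, fix $i$ and let $x''$ be $x'$ with its $i$-th coordinate set to zero. Put $F'(x)=\mathbb E_{x'}H_C(Tx+x'')/T$. Telescoping over $x'_i$ gives $\mathbb E\nabla_iH_C(z)=\mathbb E\nabla_iF'(x)$. Moreover, (5) gives

$$\mathbb E|F'(x)-F_G(x)|\le\mathbb E|\nabla_iH_C(z)|+\tfrac1T\mathbb E|H_C(z)-TF_G(x)|\lesssim T^{1/2}M_C.$$

Summation by parts and (F1) now yield $|\mathbb E\nabla_i(F'-F_G)|\lesssim T^{-1/2}M_C$. □

**Lemma 4.** *If $G$ is a leaf, each row of $D_G$ has $\ell_1$-norm at most $(\Gamma+o(1))M_G$.*

**Proof.** The ties $\{x,x+e_i\}$ give $\mathbb E|\nabla F_G|\lesssim T^{1/2}M_G$. For $\theta\in\{0,1\}^d$ and the sign vector $\nu=\mathbf 1-2\theta$, telescoping and (F1) give

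$$\mathbb E\big[F_G(x+\mathbf 1-\theta)-F_G(x+\theta)\big]=D_G\nu+O(T^{-1/2}M_G).$$

Let $a$ be a row of $D_G$. In the directed case, it follows that $\|a\|_1=\max_\nu|a\cdot\nu|\le(1+o(1))M_G$. In the undirected case, it follows that $\mathbb E_\nu|a\cdot\nu|\le(1+o(1))M_G$. Khintchine's inequality $\mathbb E_\nu|a\cdot\nu|\ge\|a\|_2/\sqrt2$ (Szarek, 1976) and $\|a\|_1\le\sqrt d\|a\|_2$ finish the proof. □

We now define exactly additive versions of these matrices. Put $\widehat D_G=D_G$ for leaves, and recursively

$$\widehat D_C=\sum_j\mathbb E\widehat D^j,\qquad\widehat D_G=\mathbb E_C\widehat D_C.$$

Since $hT^{-1/2}=1/h$, Lemma 3 and induction give

$$|\widehat D_G-D_G|\lesssim M_G/h,\qquad|\widehat D_C-D_G|\lesssim M_C/h.\tag{9}$$

Fix a root $G_0$ of positive mass, and consider the following random walk from it. From a gadget $G$, move to block $C$ with probability $M_C/(|\mathcal C|M_G)$. From a block, move to a child with probability $\Pr[z,y_{-j}]M^j/M_C$. With the remaining probability $g_C/M_C$, the walk is *absorbed*. The walk visits a descendant $G$ with probability

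$$w_GM_G/M_{G_0}.\tag{10}$$

Attach the matrix $P=\widehat D/M$ to each visited gadget or block, and put $P=0$ after absorption. These matrices form a martingale. By Lemma 4 and (4), their rows have $\ell_1$-norm at most $\Gamma+o(1)$.

Call a state *efficient* if $\operatorname{tr}P>\Gamma+\varepsilon$. A matrix $a\nu^{\mathsf T}$ has trace at most $\|a\|_\infty\|\nu\|_1$, which is the largest $\ell_1$-norm of its rows. For large $h$, the matrix of an efficient state is therefore at distance $\gtrsim1$ from all matrices of rank at most one. Hence it is nondegenerate.

### 5.2. Nearly affine interfaces

For an internal gadget $G$ and a matrix $P$, define

$$\begin{gathered}e_G(P)=\mathbb E_C\Big[g_C+\sum_j\mathbb E|D^j-M^jP|\Big]+T^{-1/2}M_G,\\ m_C(z)=\sum_j\mathbb E_yM^j.\end{gathered}$$

**Lemma 5.** *If $P$ is nondegenerate, then*

$$\mathbb E_{C,z}|m_C(z)-M_G|\lesssim\Lambda\,e_G(P),\qquad\mathbb E|F_G(x)-\mathbb EF_G-M_GPx|\lesssim T\Lambda\,e_G(P).$$

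**Proof.** Write $e=e_G(P)$. By Lemma 3, $\mathbb E_{C,z}|\nabla H_C-m_CP|\lesssim e$. Lemma 1 then gives $\mathbb E_{C,z}|m_C-\mathbb E_zm_C|\lesssim\Lambda e$.

Lemma 3 also gives $\mathbb E_C|D_G-(\mathbb E_zm_C)P|\lesssim e$. The matrix $D_G$ does not depend on $C$, and $|P|\gtrsim1$. Thus $\mathbb E_zm_C$ deviates by $O(e)$ in mean from its average over $C$. By (4), that average is $M_G-\mathbb E_Cg_C$. This proves the first estimate.

Consequently $\mathbb E_{C,z}|\nabla H_C-M_GP|\lesssim\Lambda e$. By (8), $H_C(z)-M_GPz$ is within $O(T^2\Lambda e)$ in mean of a vector depending only on $C$. Replace $H_C(z)$ by $TF_G(x)$ and $z$ by $Tx$. By (5), the mean error is $O(T^{3/2}M_G)=O(T^2e)$. Dividing by $T$ and using $\mathbb Ex=0$ proves the second estimate. □

### 5.3. One step of the walk

A *step* is the passage from a gadget, through a block, to a child. Its *ratio* is the mass of the child divided by the mass of the gadget. Absorption counts as ratio zero.

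The next lemma is where the no-instance assumption is used. If the martingale barely moves, the mass must be divided among several labels.

**Lemma 6.** *Let $G$ be an efficient gadget of depth at most $h-2$, with matrix $P$. Let $P''$ be the matrix two steps later, and put*

$$\delta=\mathbb E\big[\,|P''-P|\ \big|\ G\,\big]+\frac1h,\qquad\bar g=\frac{\mathbb E_Cg_C}{M_G},\qquad\Theta=\Lambda^{2dq+1}\delta+\frac{h\bar g+1}{\Lambda}.$$

*The step from $G$ has ratio greater than $2$ with probability $O(\Lambda\delta)$. It has ratio greater than $1/4$ with probability at most $\varepsilon+O(\Theta)$.*

**Proof.** Write $M=M_G$. By Jensen's inequality, the expected change of the martingale after one step is at most $\delta$. Absorption changes it from $P$ to zero, and $|P|\gtrsim1$. Together with (9), this gives

$$e_G(P)+\mathbb E_C\sum_j\mathbb E\,e_{\mathrm{child}}(P)\lesssim\delta M,$$

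where missing children contribute zero.

For each pair $(C,z)$, apply Lemma 2 to $F(y)=\varphi_C(\bar z+y)$ and the masses $M^j$. This defines $p_j$ and $\eta$ as functions of $(C,z)$, and $\sum_jp_j=m_C(z)$. Apply Lemma 5 to $G$ and to each child, always with the matrix $P$. Missing children and clamped indices contribute at most $2^{-\Omega(\Lambda^2)}M$, as in Lemma 3. We obtain

$$\mathbb E\eta+\mathbb E\Big|\sum_jp_j-M\Big|+\sum_j\mathbb E|M^j-p_j|\lesssim\Lambda\delta M.\tag{11}$$

The probability of a ratio greater than $a$ is $M^{-1}\sum_j\mathbb E[M^j\mathbf 1_{M^j>aM}]$. The first assertion follows from (11), because

$$M^j\mathbf 1_{M^j>2M}\le2|M^j-p_j|+2\Big|\sum_{j'}p_{j'}-M\Big|.$$

Call $j$ *heavy* for $(C,z)$ if $p_j>M/8$. We have

$$M^j\mathbf 1_{M^j>M/4}\le2|M^j-p_j|+p_j\mathbf 1_{j\text{ heavy}}.$$

By (11), the second assertion therefore reduces to

$$\Pr_{C,z}[\text{some label is heavy}]\le\varepsilon+O(\Theta).\tag{12}$$

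Only regular values of $z$ can have heavy labels, so we restrict attention to them.

Choose $i$ with $P_{ii}\ge1/d$. For $v\in\mathcal V$ and $b\in[q]$, define

$$Y_v(b)=\frac{\big(\varphi_C(z^{i,J})-\varphi_C(\bar z)\big)_i}{TP_{ii}},\qquad J=\sigma_{Cv}^{-1}(b).$$

By the identifications, this number is the same for all neighbors $C$ of $v$.

We compare $Y_v(b)$ with $\sum_{j\in J}p_j$. The law of $z^{i,J}-\bar z+\xi$ has density $O(\Lambda^{2dq})$ with respect to that of $y$. By Lemma 2, the affine approximation of $\varphi_C$ at $z^{i,J}+\xi$ has mean error $O(\Lambda^{2dq}T\eta)$. Removing $\xi$ changes this affine function by $O(T\Lambda^{-2}\sum_jp_j)$, while (6) controls the change in $\varphi_C$. These estimates also cover $\bar z=z^{i,\emptyset}$. Summing over the $2^q$ sets $J$ and using (11) gives

$$\mathbb E_{C,z}\Big[\mathbf 1_{z\text{ regular}}\max_{v\sim C,\ b}\Big|Y_v(b)-\sum_{j:\,\sigma_{Cv}(j)=b}p_j\Big|\Big]\lesssim\Theta M.\tag{13}$$

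Call $(C,z)$ *good* if the maximum in (13) is at most $M/32$ and $\sum_jp_j\le2M$. By Markov's inequality, the probability that $z$ is regular and $(C,z)$ is not good is $O(\Theta)$.

Fix $z$, and give $v$ the list $\{b:Y_v(b)>M/16\}$. If $(C,z)$ is good, the list of each neighbor $v$ of $C$ has at most 64 elements, since each listed $b$ accounts for more than $M/32$ of $\sum_jp_j$. If, in addition, $j$ is heavy, this list contains $\sigma_{Cv}(j)$.

Give each good $C$ a heavy label whenever it has one. Give each $v$ with a nonempty list a uniformly random listed label, and label all other vertices arbitrarily. Every edge at a good $C$ with a heavy label is satisfied with probability at least $1/64$. In a no-instance, such vertices $C$ must therefore form at most a fraction $\varepsilon$ of $\mathcal C$. This proves (12). □

### 5.4. Cheap blockers leave a large flow

**Proposition 3.** *Let $h$ be large. If the leaves of positive mass below a root $G_0$ have total weight at most $2^{h/4}$, then*

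$$\operatorname{tr}D_{G_0}\le(1+4d\varepsilon)\,\Gamma M_{G_0}.$$

**Proof.** If $M_{G_0}=0$, then $D_{G_0}=0$ by (9) and Lemma 4. Otherwise, run the walk. We show that it is unlikely to remain efficient all the way to a leaf.

The martingale is bounded and has orthogonal increments. By the Cauchy–Schwarz inequality, the expected sum of the quantities $\delta$ along the walk is $O(\sqrt h)$. The expected sum of the quantities $\bar g$ is at most the probability of absorption, hence at most 1. The expected sum of the quantities $\Theta$ is consequently

$$O\big(\Lambda^{2dq+1}\sqrt h+h/\Lambda\big)=o(h).$$

Among the steps that leave efficient gadgets, let $n_1$ count those of ratio greater than $1/4$, and let $n_2$ count those of ratio greater than 2. Lemma 6 covers all of these steps except the one into a leaf. Hence $\mathbb En_1\le(\varepsilon+o(1))h$ and $\mathbb En_2\lesssim\Lambda\sqrt h$. With probability at least $1-2\varepsilon-o(1)$,

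$$n_1\le h/2\quad\text{and}\quad n_2\le h^{2/3}.\tag{14}$$

We also need a crude bound on exceptional ratios. If a block $C$ of $G$ is efficient, (9) gives

$$M_C\le\operatorname{tr}\widehat D_C\lesssim|D_G|+M_C/h\lesssim M_G+M_C/h.$$

Thus $M_C\lesssim M_G$. By (4) and (F2), every step through $C$ has ratio at most $2^{O(\Lambda^2)}$.

Suppose that all states of the walk are efficient and (14) holds. The walk then ends at a leaf $G$ with

$$\frac{M_G}{M_{G_0}}\le4^{-(h-n_1)}\,2^{n_1}\,2^{O(\Lambda^2n_2)}\le2^{-h/3}.$$

By (10) and the hypothesis, the probability of ending at such a leaf is at most $2^{h/4-h/3}=o(1)$. Hence all states are efficient with probability at most $2\varepsilon+o(1)$.

Stop the martingale at its first state that is not efficient, or at the leaf if there is none. Optional stopping gives

$$\frac{\operatorname{tr}\widehat D_{G_0}}{M_{G_0}}\le\Gamma+\varepsilon+2\varepsilon d\,\Gamma+o(1).$$

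The proposition follows from (9). □

**Proposition 4.** *For a no-instance, every set $K$ of cost at most $2^{h/4}$ satisfies*

$$f(N-K)\ge\frac{(1-o(1))\,d\,L^{d-1}}{(1+4d\varepsilon)\,\Gamma}.$$

**Proof.** We may assume that $f(N-K)$ is finite. Take optimal lengths $\mu$ in (1); they vanish on arcs of infinite capacity. Let $\pi_i$ be the distance from the sources with index $i$, truncated at 1. The length of each link under $\pi$ is at most its $\mu$-length, so the total volume is at most $f(N-K)$.

A leaf $G$ of positive mass has a link of positive length. The bypass of that link must be blocked, at cost $w_G$. Thus Proposition 3 applies to every root.

Summing over roots along lines in direction $i$ telescopes. With $o$ and $\hat x$ as in (3),

$$\sum_{G_0}(D_{G_0})_{ii}=L^{d-1}\,\mathbb E\Big[\mathbf 1_{-B\le x_i<B}\big(\pi_i(o+\hat x+Le_i)-\pi_i(o+\hat x)\big)\Big].$$

In the directed case, the difference in parentheses equals 1. In the undirected case, it is at least 1 minus the lengths of the two links in (3). Let $W$ be the total volume of the links (3), with $W=0$ in the directed case. Then

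$$(1-o(1))\,dL^{d-1}\le W+\sum_{G_0}\operatorname{tr}D_{G_0}\le(1+4d\varepsilon)\,\Gamma\Big(W+\sum_{G_0}M_{G_0}\Big).$$

The last parenthesis is the total volume, which is at most $f(N-K)$. □

## 6. Complexity results for the $k$-FB and the $k$-FI

**Proof of Theorem 1.** Suppose that $d$ and $\varepsilon$ satisfy

$$\beta<\frac{1-\varepsilon}{(1+3\varepsilon)(1+4d\varepsilon)}\cdot\frac d\Gamma.\tag{15}$$

For large $h$, Propositions 2 and 4 give the following gap. In a yes-instance, a set of cost at most $\Psi=h^{O(1)}$ leaves flow at most $\Phi$. In a no-instance, every set of cost at most $2^{h/4}$ leaves flow greater than $\beta\Phi/(1-\varepsilon)$.

*Choice of parameters.* In case (a), take $d=k$ and $\varepsilon$ small enough. In case (b), take $\varepsilon=1/(100d)$. The right-hand side of (15) then exceeds $\sqrt d/2$, and there are at most $d(100d^2)^{2(d-1)}$ commodities. We can therefore choose $d$ of order $\log k/\log\log k$, adding isolated commodities to reach exactly $k$.

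*Finite capacities and unit costs.* Replace each infinite capacity by $d\Phi$. This preserves the gap, because a flow of value at most $d\Phi$ puts at most that load on any arc, and $\beta/(1-\varepsilon)<d$.

Let $w$ be the smallest leaf weight, and put $b=2^{h/4}/w$. Replace each bypass of cost $w_G$ by $\lceil w_G/w\rceil$ parallel unit-cost copies, each of capacity $d\Phi$. Split every other arc into $\lceil b/\varepsilon\rceil$ parallel unit-cost arcs that share its capacity equally.

In a yes-instance, $2\Psi/w$ removals now suffice. In a no-instance, $b$ removals completely eliminate bypasses of total original cost at most $2^{h/4}$. They take at most a fraction $\varepsilon$ of the capacity of any split arc, so the remaining flow exceeds $\beta\Phi$. The ratio of the two budgets is $2^{h/4}/(2\Psi)\ge2^{h/5}$. Finally, scale the capacities and the target to integers.

An $(\alpha,\beta)$-approximation with $\alpha\le2^{h/5}$ distinguishes the two cases. For the $k$-FB, compare the cost of its output with $b$. For the $k$-FI, use the budget $2\Psi/w$ and compare the remaining flow with $\beta\Phi$.

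*Size.* Let $n_0$ be the size of the Label Cover instance. Each gadget has at most $n_0T^{O(1)}$ vertices, links and children. By (F2), $1/w\le(n_02^{O(\Lambda^2)})^h$. All probabilities in the construction are rational and are computed by summing geometric series. The size of the network and the construction time are thus

$$2^{O(h(\log n_0+\Lambda^2))}.$$

For constant $\alpha$, a sufficiently large constant $h$ gives a polynomial-time reduction.

For $\alpha=2^{\log^{1-\gamma}n}$, take $h$ of order $(\log n_0)^{2/\gamma}$. The reduction takes quasi-polynomial time, and $\log n=O(h^{1+\gamma/2})$. Hence $\log^{1-\gamma}n=o(h)$, so $\alpha\le2^{h/5}$ for large $n_0$. □

## 7. Conclusion

For every fixed $k\ge2$, the directed $k$-FB changes abruptly at tolerance $k$. Above this value, the compact formulation and one minimum cut per commodity give a constant-factor approximation. Below it, no polynomial-time algorithm does so unless $\mathcal P=\mathcal{NP}$, whatever formulation or valid inequalities it uses. Under the same assumption, no fixed tolerance yields a constant factor in undirected networks for all fixed numbers of commodities.

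Three questions remain. Our results do not cover the boundary value $\beta=k$. In undirected networks, they place the threshold between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k)$ without determining it. Finally, we do not know whether the hardness factor can be raised to a fixed power of $n$ at a constant tolerance greater than one.
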